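\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\def\E{\operatorname{E}}
\def\diag{\operatorname{diag}}
\def\bG{\mathbf{G}}
\def\bA{\mathbf{A}}
\def\bB{\mathbf{B}}
\def\bF{\mathbf{F}}
\def\bY{\mathbf{Y}}
\def\bh{\mathbf{h}}
\def\cI{\mathcal{I}}

\begin{document}
\title{The Gaussian Diamond-Wiretap Channel with Fixed Gains and an Unknown Multi-Antenna Eavesdropper}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a source connected by orthogonal noiseless links to $M$ single-antenna relays. The relays transmit over a real Gaussian channel to a single-antenna destination and are overheard by an eavesdropper with $K<M$ antennas. All gains are fixed, and those of the eavesdropper are unknown. Lee, Zhao, and Khisti studied this network under fast fading with $K=1$ and left the converse for fixed gains open, even for two relays. We determine the secure degrees of freedom for fixed gains, for all $K<M$ and all link capacities, when secrecy is required at high power for almost every eavesdropper's channel. We also determine the secrecy capacity at small outage probability $\epsilon$ to within $K\log(1/\epsilon)+O(1)$ bits, uniformly in the power and the link capacities. The latter result assumes bounded gains and a bounded density for the eavesdropper's channel that is also bounded below on gains comparable to the destination's.

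For the converse part, we show that $K+1$ suitably related eavesdroppers already cause the entire loss in degrees of freedom. The proof resamples the input of one relay at a time and does not use aligned image sets. For the achievability part, we combine additive secret sharing at the source with lattice jamming at the relays.
\end{abstract}

\section{Introduction}
Information-theoretic secrecy over noisy channels goes back to Wyner \cite{Wyner} and to Csisz\'ar and K\"orner \cite{CK}. In Gaussian networks, where exact secrecy capacities are rarely known, transmitters can protect one another by jamming \cite{TY}, and structured jamming makes the secrecy rate grow with the power \cite{HY}. Xie and Ulukus \cite{XU} found the resulting secure degrees of freedom (d.o.f.) of several one-hop networks. Since a passive eavesdropper does not report its channel state information (CSI), Mukherjee, Xie, and Ulukus \cite{MXU} treated such networks with no eavesdropper's CSI.

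Lee, Zhao, and Khisti \cite{LZK} moved to two hops with the Gaussian diamond-wiretap channel. Here a source feeds the transmitters, now relays, through links of finite capacity, so that the channel inputs can be correlated. For two relays with link d.o.f.'s $\alpha_1\geq\alpha_2$, a single-antenna eavesdropper, and i.i.d. fast fading, they showed that the secure d.o.f. with no eavesdropper's CSI is
\begin{align}
\min\left\{\alpha_1+\alpha_2,\ \frac{\alpha_1+\alpha_2+1}{3},\ \frac{\alpha_2+1}{2},\ 1\right\}. \label{eq:LZK}
\end{align}
With full CSI the second term is absent, so this term is the price of not knowing the eavesdropper's channel. They also solved the case of $M$ equal links with no eavesdropper's CSI.

Their proof of the second term needs the eavesdropper's channel to change from symbol to symbol. It rests on the aligned image sets bound of Davoodi and Jafar \cite{DJ}, by which a receiver with an unknown channel sees at least as much entropy, in the d.o.f. sense, as a receiver with a known channel. That bound assumes that the gains at different times have a bounded joint density, which excludes fixed gains. Remark~1 of \cite{LZK} therefore leaves the converse for fixed gains open. The later work \cite{LK} on wiretapped links likewise extends only its achievability to fixed gains. The multiple access result in \cite{MXU} is stated for fixed as well as fading gains, but its converse is also built on \cite{DJ}. To our knowledge, it has thus remained open whether \eqref{eq:LZK} can be exceeded against an eavesdropper that does not move.

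Two natural approaches meet obstacles. The first is to extend the entropy comparison of \cite{DJ}. With fixed gains, this means comparing fixed linear combinations of arbitrarily dependent vectors of unbounded dimension, a problem of the same shape as the entropy form of the arithmetic Kakeya conjecture \cite{GR}. The second is to test the code against finitely many channels. But interference alignment can handle any finite number of generic channels, as is known for compound broadcast \cite{GJW,MA} and wiretap \cite{Khisti} channels.

In this paper, we show that the second approach succeeds if the test channels are individually generic but satisfy a linear relation with the destination's channel. We obtain the following for $M$ relays, arbitrary link capacities, and an eavesdropper with $K<M$ antennas.
\begin{itemize}
\item We find the secure d.o.f. for fixed gains when secrecy is required for almost every eavesdropper's channel. For $M=2$ and $K=1$ it equals \eqref{eq:LZK}, which answers the question of \cite{LZK} in this formulation.
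\item We find the secrecy outage capacity to within a gap independent of the power and the link capacities, for small outage probabilities and under the density conditions in Section \ref{sec:model}.
\item We show that secrecy against just $K+1$ related eavesdroppers, all known to the code designer, forces the upper bound.
\end{itemize}
Our converse does not in general apply when the eavesdropper's channel is known in advance to lie in a narrow set, since that set may contain no such related channels.

Multi-antenna eavesdroppers with no CSI were considered under fast fading in \cite{MU}, for two independent transmitters. The converse there is tight for all codes when the eavesdropper has no more antennas than the receiver, and for linear codes otherwise. If secrecy is instead demanded for \emph{every} eavesdropper's channel, as in \cite{HKY}, a single-antenna destination has zero secrecy rate.

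Several of our tools are known. The secrecy penalty argument is from \cite{XU}, and the trade-off between the message rate and the relays' private randomness is from \cite{LZK}. Conditionally independent copies were used to prove entropy inequalities in \cite{ZY}, and the submodularity of the entropy of independent sums is due to \cite{KV}; see also \cite{Madiman}. The sensitivity of d.o.f. to arithmetic relations among gains appears in \cite{EO}, and constant-gap approximation outside an outage set in \cite{NM}. Our schemes interpolate between the blind cooperative jamming of \cite{MXU} and the computation for jamming of \cite{LZK}. The main new ingredient is Lemma \ref{lem:main}.

Section \ref{sec:model} describes the model and Section \ref{sec:main} states the results. The converse is proved in Section \ref{sec:conv} and the achievability in Section \ref{sec:ach}. Section \ref{sec:concl} concludes.

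\section{System Model}\label{sec:model}
Let $1\leq K<M$. The source is connected to relay $k\in[1:M]$ by a noiseless link of capacity $C_k$, and the relays are numbered so that $C_1\geq\cdots\geq C_M\geq0$. At time $t$, the destination and the eavesdropper observe
\begin{align}
Y_1(t)&=\sum_{k=1}^M h_kX_k(t)+N_1(t),\\
\bY_2(t)&=\bG\mathbf{X}(t)+\mathbf{N}_2(t),
\end{align}
respectively. Here $\mathbf{X}(t)\in\mathbb{R}^M$ collects the relay inputs, $\bG=(g_{ak})\in\mathbb{R}^{K\times M}$, and all noise components are i.i.d. standard Gaussian. Each relay satisfies $\frac1n\sum_{t=1}^nX_k^2(t)\leq P$, where $P>1$. Logarithms are to base 2.

The gains $\bh=(h_1,\ldots,h_M)$ and $\bG$ do not vary with $t$, and $1/L\leq|h_k|\leq L$ for a known constant $L$. The relays and the destination know $\bh$, the eavesdropper knows $\bh$ and $\bG$, and no legitimate node knows $\bG$. Our converse allows the source to know $\bh$, while our schemes do not need this.

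A $(2^{nR},n)$ code has a message $W$ uniform on $[1:2^{nR}]$. The source randomly maps $W$ to $J=(J_1,\ldots,J_M)$ with $J_k\in[1:2^{nC_k}]$, relay $k$ randomly maps $J_k$ to $X_k^n$, and the destination maps $Y_1^n$ to an estimate $\hat W$. Different nodes use independent randomness. A sequence of codes with lengths tending to infinity is \emph{reliable} if $\Pr(\hat W\neq W)\to0$. It is \emph{secure at} $\bG$ if $\frac1nI(W;\bY_2^n)\to0$ when the eavesdropper's matrix is $\bG$. We use two performance measures.

\emph{Secure d.o.f.} Let $C_k/(\frac12\log P)\to\alpha_k$ as $P\to\infty$. We call $d$ achievable if there is a reliable code sequence of rate $R(P)$ for each $P$, such that $R(P)/(\frac12\log P)\to d$ and, for Lebesgue-almost every $\bG$, the sequence is secure at $\bG$ for all sufficiently large $P$. How large $P$ must be may depend on $\bG$, but the codes may not. The secure d.o.f. $d_s$ is the supremum of the achievable $d$.

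\emph{Secrecy outage capacity.} Let $\bG$ be drawn once from a density $f$ such that
\begin{itemize}
\item[(A1)] $f\leq L$, and $f(\bG)=0$ unless $|g_{ak}|\leq L$ for all $a,k$;
\item[(A2)] $f\geq1/L$ on the box $\mathcal{B}=\{\bG:\frac14\leq g_{ak}/h_k\leq1\text{ for all }a,k\}$.
\end{itemize}
Condition (A2) says that gains comparable to the destination's cannot be ruled out. Both conditions hold, for a large enough $L$, if $\bG$ is uniform on a bounded set containing $\mathcal{B}$. The secrecy outage capacity $C_s(\epsilon)$ is the supremum of the rates of reliable code sequences that are secure at $\bG$ with probability at least $1-\epsilon$.

\section{Main Results}\label{sec:main}
The first two theorems characterize these two measures. Their converse parts are proved in Section \ref{sec:conv} and their achievability parts in Section \ref{sec:ach}.

\begin{thm}\label{thm:dof}
For fixed gains and $1\leq K<M$, with secrecy required for almost every $\bG$, the secure d.o.f. is
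\begin{align}
d_s=\min\left\{\sum_{k=1}^M\alpha_k,\ 1,\ \min_{0\leq j\leq K}\frac{\sum_{k>j}\alpha_k+M-K}{M-j+1}\right\}. \label{eq:ds}
\end{align}
\end{thm}

The finite-power counterpart of \eqref{eq:ds} is
\begin{align}
R^*=\min\left\{\sum_{k=1}^MC_k,\ \frac12\log P,\ \min_{0\leq j\leq K}\frac{\sum_{k>j}C_k+\frac{M-K}{2}\log P}{M-j+1}\right\}. \label{eq:Rstar}
\end{align}

\begin{thm}\label{thm:gap}
Let $1\leq K<M$ and assume (A1) and (A2). There are positive constants $\kappa$ and $\epsilon_0$, depending only on $M$ and $L$, such that for all $P>1$, all link capacities, and all $0<\epsilon<\epsilon_0$,
\begin{align}
R^*-K\log\frac1\epsilon-\kappa\ \leq\ C_s(\epsilon)\ \leq\ R^*+\kappa.
\end{align}
The lower bound needs only (A1) and holds for all $0<\epsilon<1$.
\end{thm}

For $M=2$ and $K=1$, \eqref{eq:ds} is \eqref{eq:LZK}. For $K=1$ and equal links, it is the fast-fading value $\min\{M\alpha,\frac{M\alpha+M-1}{M+1},1\}$ of \cite{LZK}. In general, $d_s=1$ if and only if $\sum_k\min\{\alpha_k,1\}\geq K+1$.

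Both converses follow from a statement about finitely many eavesdroppers. Let $\Omega$ be the set of matrices $\bG$ whose first $K$ columns are linearly independent. Each $\bG\in\Omega$ can be written uniquely as
\begin{align}
\bG=\bB\,[\,\mathbf{I}_K\ \ \Theta\,]\diag(\bh), \label{eq:form}
\end{align}
where $\bB$ is an invertible $K\times K$ matrix. Let $\theta_i=(\theta_{ik})_{k>K}$, $i\in[1:K]$, be the rows of $\Theta$, and put
\begin{align}
\theta_0=(1,\ldots,1)-\theta_1-\cdots-\theta_K. \label{eq:theta0}
\end{align}
The $i$-th \emph{reflection} $\rho_i(\bG)$ is obtained from \eqref{eq:form} by replacing the row $\theta_i$ with $\theta_0$ and keeping $\bB$.

\begin{thm}\label{thm:finite}
Let $\bG\in\Omega$, and let $b$ bound the absolute values of the entries of $\bh$, $\bB^{-1}$, and $\Theta$. If a reliable code sequence of rate $R$ is secure at each of $\bG,\rho_1(\bG),\ldots,\rho_K(\bG)$, then $R\leq R^*+\kappa'$, where $\kappa'$ depends only on $M$ and $b$. The codes may depend on $\bh$ and $\bG$.
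\end{thm}

For example, take $M=2$, $K=1$, and $\alpha_1=\alpha_2=\frac13$. Against one known eavesdropper with gains $(h_1,\theta h_2)$, the secure d.o.f. is $\frac23$ for almost all gains \cite{LZK}. A second known, non-colluding eavesdropper with gains $(h_1,(1-\theta)h_2)$ lowers it to $\frac59$. By Theorem \ref{thm:dof}, $\frac59$ is achievable against almost all eavesdroppers at once.

\section{Converse}\label{sec:conv}
We first explain the idea for two relays with $\bh=(1,1)$, ignoring noise. The two eavesdroppers see $X_1+\theta X_2$ and $X_1+(1-\theta)X_2$. If $X_1'$ is a fresh copy of $X_1$, then
\begin{align}
\big(X_1+(1-\theta)X_2\big)+\big(X_1'+\theta X_2\big)=(X_1+X_2)+X_1'. \label{eq:idea}
\end{align}
The right side is the destination's signal with one extra jamming term. A good code aligns the relays' jamming at the destination, so this term does little harm once the link message behind $X_1'$ is revealed. The first bracket says nothing about $W$. Hence the second bracket, which is distributed like an eavesdropper's signal, must have enough entropy to carry both $W$ and the fresh jamming. This replaces the entropy comparison of \cite{DJ}. The losses caused by misaligned jamming and by correlated link messages turn out to be paid for by the other steps of the converse.

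\subsection{An entropy inequality}
We write $X_{>i}=(X_{i+1},\ldots,X_M)$, and similarly $X_{\leq i}$ and $J_{>i}$. Also, $Z_{>i}=(Z_{i+1},\ldots,Z_K)$, which is empty for $i=K$.

\begin{lem}\label{lem:main}
Let $W$, $J=(J_1,\ldots,J_M)$, and $X=(X_1,\ldots,X_M)$ take finitely many values and have law $p(w,j)\prod_kp(x_k|j_k)$, with the $X_k$ in an abelian group. Let $D_1,\ldots,D_K$ be functions of $X_{>K}$ with values in that group, and put
\begin{align*}
S=\sum_{k=1}^MX_k,\qquad Z_i=X_i+D_i,\qquad T_i=S-D_i,\qquad i\in[1:K].
\end{align*}
Suppose that
\begin{align}
H(W|S)\leq\eta,\qquad I(W;Z_1,\ldots,Z_K)\leq\eta,\qquad I(W;T_i,Z_{>i})\leq\eta\ \text{ for all }i. \label{eq:hyp}
\end{align}
Then, for every $j\in[0:K]$,
\begin{align}
(M-j+1)H(W)\leq\sum_{k>j}H(J_k)+(M-K)H(S)+(2M+1)\eta. \label{eq:main}
\end{align}
\end{lem}

\begin{proof}
Define
\begin{align*}
r_k=H(X_k|J_k),\qquad S_i=\sum_{k\geq i}X_k,\qquad s_i=H(S_i|J)=H(S_i|J_i,J_{>i}).
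\end{align*}
The $X_k$ are independent given $J$, and adding an independent variable does not decrease entropy. Thus
\begin{align}
s_1\geq\cdots\geq s_M,\qquad s_i\geq r_k\ \text{ for }k\geq i. \label{eq:mono}
\end{align}

\emph{Step 1: Reliability and secrecy.} As in \cite{LZK}, reliability limits the private randomness. We have $H(W)-\eta\leq I(W;S)\leq I(J;S)$, that is,
\begin{align}
s_1\leq H(S)-H(W)+\eta. \label{eq:rel}
\end{align}
Since $j\leq K$, the pair $(X_{>j},Z_{>0})$ determines every $D_i$, hence $X$, hence $S$. Moreover, $Z_{>j}$ is a function of $X_{>j}$. Therefore
\begin{align}
H(W)&\leq H(W|Z_{>0})+\eta\nonumber\\
&\leq H(X_{>j}|Z_{>j})+H(W|S)+\eta\nonumber\\
&\leq H(J_{>j})+\sum_{k>j}r_k-H(Z_{>j})+2\eta. \label{eq:pen}
\end{align}

\emph{Step 2: Resampling one relay.} We claim that for each $i\in[1:K]$,
\begin{align}
H(W)\leq I(J_i;J_{>i})+H(Z_i|Z_{>i})-r_i+s_i-s_{i+1}+2\eta. \label{eq:key}
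\end{align}
Given $(W,J,X)$, draw $J_i'$ from the conditional law of $J_i$ given $J_{>i}$, and then draw $X_i'$ by applying the encoder $p(x_i|j_i)$ to $J_i'$. This construction has two properties:
\begin{itemize}
\item[(P1)] $(J_i',X_i',J_{>i},X_{>i})$ has the same law as $(J_i,X_i,J_{>i},X_{>i})$;
\item[(P2)] $(W,J,X)-J_{>i}-J_i'-X_i'$ is a Markov chain.
\end{itemize}
Let $Z_i'=X_i'+D_i$ and $O=(T_i,Z_{>i})$. By \eqref{eq:hyp},
\begin{align}
H(W)-\eta\leq H(W|O)=I(W;J_i'|O)+I(W;Z_i'|O,J_i')+H(W|O,J_i',Z_i'). \label{eq:three}
\end{align}

Since $O$ is a function of $X$, (P2) and (P1) bound the first term by
\begin{align}
I(W;J_i'|O)\leq I(W,X;J_i')\leq I(J_{>i};J_i')=I(J_i;J_{>i}). \label{eq:t1}
\end{align}

For the second term, note that $D_i$ and $Z_{>i}$ are functions of $X_{>i}$. By (P1) and (P2),
\begin{align}
I(W;Z_i'|O,J_i')\leq H(Z_i'|Z_{>i})-H(Z_i'|W,J,X,J_i')=H(Z_i|Z_{>i})-r_i. \label{eq:t2}
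\end{align}

For the third term, we use the general form of \eqref{eq:idea}, namely $T_i+Z_i'=S+X_i'$. It gives
\begin{align}
H(W|O,J_i',Z_i')&\leq H(W|S+X_i',J_i')\nonumber\\
&\leq I(W;X_i'|S+X_i',J_i')+H(W|S)\nonumber\\
&\overset{(a)}{\leq}I(W,J,X_{\leq i},X_i'+S_{i+1};X_i'|J_i')+\eta\nonumber\\
&\overset{(b)}{=}I(X_i'+S_{i+1};X_i'|J_i',W,J,X_{\leq i})+\eta\nonumber\\
&\overset{(c)}{=}H(X_i'+S_{i+1}|J_i',J_{>i})-H(S_{i+1}|J_{>i})+\eta\nonumber\\
&\overset{(d)}{=}s_i-s_{i+1}+\eta. \label{eq:t3}
\end{align}
Here $(a)$ holds because $S+X_i'$ is a function of $(X_{\leq i},X_i'+S_{i+1})$, and $(b)$ follows from (P2). For $(c)$, given $(J_i',W,J,X_{\leq i})$, the variables $X_i',X_{i+1},\ldots,X_M$ are independent, with laws determined by $J_i',J_{i+1},\ldots,J_M$, respectively. Step $(d)$ is (P1). Substituting \eqref{eq:t1}--\eqref{eq:t3} in \eqref{eq:three} proves \eqref{eq:key}.

\emph{Step 3: Summation.} Add \eqref{eq:key} for $i=j+1,\ldots,K$ to \eqref{eq:pen}. The entropies of the $Z_i$ cancel by the chain rule, and the differences $s_i-s_{i+1}$ telescope. We obtain
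\begin{align}
(K-j+1)H(W)\leq{}&\Big[H(J_{>j})+\sum_{i=j+1}^KI(J_i;J_{>i})\Big]\nonumber\\
&+\Big[\sum_{k>K}r_k+s_{j+1}-s_{K+1}\Big]+2(K+1)\eta. \label{eq:sum}
\end{align}
The first bracket equals $\sum_{i=j+1}^KH(J_i)+H(J_{>K})$, which is at most $\sum_{k>j}H(J_k)$. By \eqref{eq:mono}, the second bracket is at most
\begin{align*}
(M-K-1)s_{K+1}+s_{j+1}\leq(M-K)s_1.
\end{align*}
Now \eqref{eq:rel} and $M+K+2\leq2M+1$ give \eqref{eq:main}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:finite}}
We pass to integers by rounding, using the following standard bound.

\begin{lem}\label{lem:round}
Let $D\in\mathbb{Z}^n$ be random, and let $\hat D$ be a function of a random variable $Y$ with $\E\|D-\hat D\|_2^2\leq n\sigma^2$. Then $H(D|Y)\leq\frac n2\log\big(2\pi e(\sigma^2+\frac1{12})\big)$.
\end{lem}
\begin{proof}
Let $\Xi$ be independent of $(D,Y)$ and uniform on $[-\frac12,\frac12)^n$. Then $H(D|Y)=h(D+\Xi|Y)\leq h(D-\hat D+\Xi)$. The Gaussian maximum entropy bound finishes the proof.
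\end{proof}

In this subsection, $c$ denotes constants that depend only on $M$ and $b$. We apply Lemma \ref{lem:main} in the group $\mathbb{Z}^n$ to the inputs $\bar X_k=\lfloor h_kX_k^n\rfloor$, with
\begin{align*}
D_i=\Big\lfloor\sum_{k>K}\theta_{ik}\bar X_k\Big\rfloor,
\end{align*}
where rounding is componentwise. Thus $S=\sum_k\bar X_k$, $Z_i=\bar X_i+D_i$, and $T_i=S-D_i$. These take finitely many values by the power constraint. We verify \eqref{eq:hyp} with $\eta=nc+o(n)$.

The vector $Y_1^n-S$ is $N_1^n$ plus a vector with entries bounded by $M$. Fano's inequality therefore gives
\begin{align}
H(W|S)\leq H(W|Y_1^n)+I(W;Y_1^n|S)\leq o(n)+h(Y_1^n-S)-h(N_1^n)\leq nc+o(n). \label{eq:fano}
\end{align}

Next consider the eavesdropper $\bG$. The $l$-th component of $\bB^{-1}\bY_2(t)$ is
\begin{align*}
h_lX_l(t)+\sum_{k>K}\theta_{lk}h_kX_k(t)
\end{align*}
plus noise of variance at most $c$. It estimates $Z_l(t)$ with mean square error at most $c$. By secrecy at $\bG$ and Lemma \ref{lem:round},
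\begin{align*}
I(W;Z_1,\ldots,Z_K)\leq I(W;\bY_2^n)+\sum_{l=1}^KH(Z_l|\bY_2^n)\leq nc+o(n).
\end{align*}

Finally consider the eavesdropper $\rho_i(\bG)$. For $l\neq i$, the $l$-th component of $\bB^{-1}\bY_2(t)$ again estimates $Z_l(t)$. By \eqref{eq:theta0}, the sum of all $K$ components is
\begin{align*}
\sum_{k\leq K}h_kX_k(t)+\sum_{k>K}(1-\theta_{ik})h_kX_k(t)
\end{align*}
plus noise of variance at most $c$. It estimates $T_i(t)$ with mean square error at most $c$. Secrecy at $\rho_i(\bG)$ and Lemma \ref{lem:round} now give $I(W;T_i,Z_{>i})\leq nc+o(n)$.

Hence \eqref{eq:main} holds. We have $H(W)=nR$ and $H(J_k)\leq nC_k$, and Lemma \ref{lem:round} with $\hat D=0$ gives $H(S)\leq\frac n2\log P+nc$. Dividing by $n$ and letting $n\to\infty$ yields
\begin{align*}
(M-j+1)R\leq\sum_{k>j}C_k+\frac{M-K}{2}\log P+c,\qquad j\in[0:K].
\end{align*}
The other two terms of \eqref{eq:Rstar} follow from \eqref{eq:fano}, since $I(W;S)\leq\min\{H(J),H(S)\}$. \hfill$\square$

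\subsection{Proof for the converse parts of Theorems \ref{thm:dof} and \ref{thm:gap}}
Each $\rho_i$ is a continuous involution of $\Omega$. It fixes the first $K$ columns and, for each value of those columns, acts on the others by an affine involution. Such a map has determinant $\pm1$, so $\rho_i$ preserves Lebesgue measure by Fubini's theorem.

For Theorem \ref{thm:dof}, the matrices at which the codes are secure for all large $P$ form a set of full measure. Hence some $\bG\in\Omega$ lies in this set together with its $K$ reflections. Theorem \ref{thm:finite} then gives $R(P)\leq R^*+\kappa'$ for all large $P$, with $\kappa'$ independent of $P$. Dividing by $\frac12\log P$ proves the upper bound in \eqref{eq:ds}.

For Theorem \ref{thm:gap}, let $\bG_0$ be given by \eqref{eq:form} with
\begin{align*}
\bB=\tfrac34\mathbf{1}\mathbf{1}^T+\tfrac18\mathbf{I}_K,\qquad\theta_{ik}=\tfrac1{K+1}\ \text{ for all }i,k.
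\end{align*}
Every $\rho_i$ fixes $\bG_0$. Its normalized entries $g_{ak}/h_k$ lie in $[\frac7{16},\frac78]$, so it is an interior point of $\mathcal{B}$. By continuity, $\bG_0$ has a compact neighborhood $\mathcal{O}\subset\Omega$ such that $\mathcal{O}$ and all $\rho_i(\mathcal{O})$ lie in $\mathcal{B}$. In the coordinates $g_{ak}/h_k$, none of these objects depends on $\bh$. Thus the entries of $\bB^{-1}$ and $\Theta$ are bounded on $\mathcal{O}$, and the volume of $\mathcal{O}$ is at least some $v>0$, with bounds depending only on $M$ and $L$.

Let $\epsilon<\epsilon_0=\min\{1,v/(ML)\}$. By (A2), the matrices in $\mathcal{B}$ at which the code sequence is not secure have volume at most $L\epsilon$. This set and its $K$ reflections have total volume at most $(K+1)L\epsilon<v$, so they do not cover $\mathcal{O}$. Applying Theorem \ref{thm:finite} at an uncovered point gives $C_s(\epsilon)\leq R^*+\kappa$. \hfill$\square$

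\begin{rem}
A loss proportional to $\log\frac1\epsilon$ in Theorem \ref{thm:gap} cannot be avoided. If $\epsilon$ is a small constant times $P^{-M/2}$, then (A2) forces secrecy at some $\bG$ with $|g_{1k}-h_k|\leq P^{-1/2}$ for all $k$. The first antenna of this eavesdropper estimates $S$ with bounded mean square error, so Lemma \ref{lem:round} and \eqref{eq:fano} give $C_s(\epsilon)=O(1)$. For large link capacities, however, $R^*=\frac12\log P=\frac1M\log\frac1\epsilon-O(1)$.
\end{rem}

\section{Achievability}\label{sec:ach}
We time-share among constituent schemes indexed by the sets $\cI\subseteq[1:M]$ of size $m\in[1:K+1]$. In scheme $\cI$, the source splits each code symbol into $m$ additive shares and sends one share to each relay in $\cI$. All $M$ relays add private noise from a common lattice. The channel adds up the shares, and the destination removes the lattice noise by a modulo operation. The scheme achieves secure d.o.f.
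\begin{align}
d_m=\frac{M-K}{M+1-m}
\end{align}
and uses d.o.f. $d_m$ on each link in $\cI$.

The case $m=1$ is a form of blind cooperative jamming \cite{MXU}. The case $m=K+1$ uses no private noise and is a form of computation for jamming \cite{LZK}. For $K\geq2$ the intermediate cases are needed as well. For example, when $M=3$, $K=2$, and $(\alpha_1,\alpha_2,\alpha_3)=(\frac12,\frac12,0)$, the two extreme schemes give only $\frac13$, whereas $m=2$ gives the optimum $\frac12$.

In this section, $\|\cdot\|$ is the maximum norm, and $c$ denotes constants that depend only on $M$, $L$, and, in Lemma \ref{lem:leak}, $L'$.

\subsection{The constituent schemes}
Fix $\cI$ with $|\cI|=m$, and let
\begin{align*}
q=\lfloor P^{d_m/2}\rfloor,\qquad Q=\lfloor P^{(1-d_m)/2}\rfloor.
\end{align*}
The code symbol $V$ is uniform on $[0:q-1]$. The source draws $(V_k)_{k\in\cI}$ uniformly among the tuples in $[0:q-1]^m$ whose sum is $V$ modulo $q$, and sends $V_k$ to relay $k$. Put $V_k=0$ for $k\notin\cI$. Each relay $k\in[1:M]$ draws $U_k$ uniformly from $[0:Q-1]$ and transmits
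\begin{align*}
X_k=\frac{F_k}{Lh_k},\qquad F_k=V_k+qU_k.
\end{align*}
Since $0\leq F_k<qQ\leq\sqrt P$, the power constraint holds. With $\bF=(F_1,\ldots,F_M)^T$, the outputs are
\begin{align*}
Y_1=\frac1L\sum_kF_k+N_1,\qquad\bY_2=\bA\bF+\mathbf{N}_2,\qquad\text{where }\bA=\frac1L\bG\diag(\bh)^{-1}.
\end{align*}
Because $V=\sum_kF_k\bmod q$, Lemma \ref{lem:round} gives
\begin{align}
I(V;Y_1)\geq\log q-H\Big(\sum_kF_k\,\Big|\,Y_1\Big)\geq\frac{d_m}2\log P-c. \label{eq:legit}
\end{align}

The leakage $I(V;\bY_2)$ depends on the fixed matrix $\bA$. The next lemma bounds it for most $\bA$, uniformly in $P$.

\begin{lem}\label{lem:leak}
Let $\bA$ be drawn from a density that is bounded by $L'$ and supported on $[-L',L']^{K\times M}$, and let $0<\epsilon<1$. With probability at least $1-\epsilon$, every constituent scheme satisfies $I(V;\bY_2)\leq K\log\frac1\epsilon+c$.
\end{lem}

\begin{proof}
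There are fewer than $2^M$ schemes, so by the union bound it suffices to treat one. Since $V$ is a function of $\bF$,
\begin{align*}
I(V;\bY_2)=I(\bF;\bY_2)-H(\bF|V)+H(\bF|V,\bY_2).
\end{align*}
The first term is at most $\frac K2\log P+c$. Since $(m-1)d_m+M(1-d_m)=K$, we have
\begin{align*}
H(\bF|V)=\log(q^{m-1}Q^M)\geq\frac K2\log P-c.
\end{align*}
Two values of $\bF$ with the same $V$ differ by an element of the lattice
\begin{align*}
\Lambda=\Big\{x\in\mathbb{Z}^M:\ q\mid\sum_{k\in\cI}x_k,\ \text{ and }q\mid x_k\text{ for all }k\notin\cI\Big\}.
\end{align*}
Let $\nu$ be the number of $x\in\Lambda$ with $\|x\|\leq\sqrt P$ and $\|\bA x\|\leq1$. Given $V$ and $\lfloor\bA\bF\rfloor$, at most $\nu$ values of $\bF$ remain. Also, $H(\lfloor\bA\bF\rfloor|\bY_2)\leq c$ by Lemma \ref{lem:round}. Hence
\begin{align}
I(V;\bY_2)\leq\log\nu+c. \label{eq:nu}
\end{align}

To bound $\nu$, we use the fact that for $x\neq0$ and $\delta>0$,
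\begin{align}
\Pr(\|\bA x\|\leq\delta)\leq c\,(\delta/\|x\|)^K. \label{eq:ball}
\end{align}
Indeed, choose $k$ with $|x_k|=\|x\|$. Once the other columns of $\bA$ are fixed, the event confines column $k$ to a cube of side $2\delta/\|x\|$. Integrating the bounded density over its bounded support gives \eqref{eq:ball}.

Let $\mathcal{E}$ be the subspace of $\mathbb{R}^M$ defined by $\sum_{k\in\cI}x_k=0$ and $x_k=0$ for $k\notin\cI$. Its dimension is $m-1\leq K$. Write $\nu=\nu_0+\nu_1$, where $\nu_0$ counts the vectors in $\mathcal{E}$ and $\nu_1$ counts the rest.

\emph{Vectors outside $\mathcal{E}$.} Every $x\in\Lambda\setminus\mathcal{E}$ has $\|x\|\geq q/M$. For $r\geq q/M$, the number of $x\in\Lambda$ with $\|x\|\leq r$ is at most
\begin{align*}
(2r+1)^{m-1}(2r/q+1)^{M-m+1}\leq c\,r^M/q^{M-m+1},
\end{align*}
because $m-1$ coordinates in $\cI$ determine all the others modulo $q$. Apply \eqref{eq:ball} on the shells $r/2<\|x\|\leq r$ with $r=2^{-l}\sqrt P\geq q/M$. Since $M>K$ and $(M-m+1)d_m=M-K$,
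\begin{align*}
\E[\nu_1]\leq c\sum_{l\geq0}\frac{(2^{-l}\sqrt P)^{M-K}}{q^{M-m+1}}\leq c\,\frac{P^{(M-K)/2}}{q^{M-m+1}}\leq c.
\end{align*}
By Markov's inequality, $\nu_1\leq c/\epsilon$ with probability at least $1-\epsilon/2$.

\emph{Vectors in $\mathcal{E}$.} If $m=1$, then $\nu_0=1$. Otherwise, let $\sigma$ be the minimum of $\|\bA x\|$ over the unit sphere of $\mathcal{E}$. The vectors counted by $\nu_0$ have norm at most $1/\sigma$, so $\nu_0\leq(1+2/\sigma)^K$. For $\delta\leq1$, the unit sphere of $\mathcal{E}$ has a $\delta$-net of at most $c\,\delta^{-(K-1)}$ points. If $\sigma\leq\delta$, some net point $x$ has $\|\bA x\|\leq(1+ML')\delta$. Thus \eqref{eq:ball} gives $\Pr(\sigma\leq\delta)\leq c\,\delta$. Taking $\delta$ to be a small constant times $\epsilon$, we get $\nu_0\leq c\,\epsilon^{-K}$ with probability at least $1-\epsilon/2$.

The two bounds and \eqref{eq:nu} prove the lemma.
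\end{proof}

\subsection{Time-sharing and wiretap coding}
Let $d=R^*/(\frac12\log P)$ and $\beta_k=C_k/(\frac12\log P)$.

\begin{lem}\label{lem:share}
There are weights $\tau_\cI\geq0$, for $1\leq|\cI|\leq K+1$, such that
\begin{align*}
\sum_\cI\tau_\cI\leq1,\qquad\sum_\cI\tau_\cI d_{|\cI|}=d,\qquad\sum_{\cI\ni k}\tau_\cI d_{|\cI|}\leq\beta_k\ \text{ for all }k.
\end{align*}
\end{lem}

\begin{proof}
We may assume $d>0$. Put $\mu=\max\{1,\,M+1-(M-K)/d\}$. Since $d\leq1$, we have $1\leq\mu\leq K+1$. Let $j$ be the number of indices with $\beta_k\geq d$. We claim that
\begin{align}
\sum_k\min\{\beta_k,d\}=jd+\sum_{k>j}\beta_k\geq\mu d. \label{eq:mu}
\end{align}
This is clear if $j>K$. If $j\leq K$, the term of \eqref{eq:Rstar} indexed by $j$ shows that the sum is at least $(M+1)d-(M-K)$. The sum is also at least $d$, because either $j\geq1$ or it equals $\sum_k\beta_k$. This proves \eqref{eq:mu}.

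We can therefore choose $y_k\in[0,\min\{\beta_k/d,1\}]$ with $\sum_ky_k=\mu$, and apply systematic sampling \cite{Madow}. Partition $[0,\mu)$ into half-open intervals of lengths $y_1,\ldots,y_M$, and draw $\xi$ uniformly from $[0,1)$. Let $\mathsf{I}$ be the set of indices whose intervals meet $\xi+\mathbb{Z}$. Each interval contains at most one such point, so
\begin{align*}
\Pr(k\in\mathsf{I})=y_k,\qquad\E|\mathsf{I}|=\mu,\qquad|\mathsf{I}|\in\{\lfloor\mu\rfloor,\lceil\mu\rceil\}\subseteq[1:K+1].
\end{align*}
Set $\tau_\cI=d\Pr(\mathsf{I}=\cI)/d_{|\cI|}$. The second and third conditions follow at once, and $\sum_\cI\tau_\cI=d(M+1-\mu)/(M-K)\leq1$.
\end{proof}

Let $\mathcal{G}(P,R')$ be the set of matrices $\bA$ for which all constituent schemes at power $P$ have $I(V;\bY_2)<R'$.

\begin{lem}\label{lem:code}
For every $R'>0$, there is a reliable code sequence of rate at least $R^*-R'-c$ that is secure for Lebesgue-almost every $\bA\in\mathcal{G}(P,R')$.
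\end{lem}

\begin{proof}
We use the random coding theorem for memoryless wiretap channels \cite{CK,BL} in the following form. Assign to each of $2^{nR}$ messages $2^{nR'}$ codewords with i.i.d. symbols from a law $p(v)$ on a finite alphabet, and transmit a uniformly chosen codeword of the message. If $R+R'<I(V;Y_1)$ and $R'>I(V;\bY_2)$, then the error probability and $\frac1nI(W;\bY_2^n)$, averaged over the codebook, tend to zero. This ensemble does not depend on the eavesdropper's channel.

Run scheme $\cI$ for $\lfloor\tau_\cI n\rfloor$ channel uses, with fresh shares and noise for each symbol. On these channel uses, send an independent submessage by such a code, at rate $I(V;Y_1)-R'-1$ per use. If this number is not positive, stay silent. By Lemma \ref{lem:share}, link $k$ carries at most $nC_k$ bits. By Lemma \ref{lem:share} and \eqref{eq:legit}, the total rate is at least $R^*-R'-c$.

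For fixed codebooks the sub-blocks are independent, so their leakages add. Thus the ensemble average of $\frac1nI(W;\bY_2^n)$ tends to zero for every $\bA\in\mathcal{G}(P,R')$. This quantity is bounded by the rate, so its integral over $\mathcal{G}(P,R')$ against the standard Gaussian measure also tends to zero. We can therefore fix codebooks for which both the error probability and the integrated normalized leakage tend to zero. Along a subsequence of block lengths, the normalized leakage tends to zero almost everywhere on $\mathcal{G}(P,R')$.
\end{proof}

\subsection{Proof for the achievability parts of Theorems \ref{thm:dof} and \ref{thm:gap}}
Under (A1), the matrix $\bA$ satisfies the assumption of Lemma \ref{lem:leak} with $L'=L^{2KM+1}$. Hence $\bA\in\mathcal{G}(P,R')$ with probability at least $1-\epsilon$ for $R'=K\log\frac1\epsilon+c$. Lemma \ref{lem:code} gives the lower bound in Theorem \ref{thm:gap}.

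For Theorem \ref{thm:dof}, let $4^l\leq P<4^{l+1}$ with $l\geq2$. Apply Lemma \ref{lem:code} with power $4^l$, link capacities $\lfloor C_k\rfloor$, and $R'=3K\log l$. The rate is $R^*-O(\log\log P)$, whose d.o.f. is the right side of \eqref{eq:ds}.

To check secrecy, apply Lemma \ref{lem:leak} with $\epsilon=l^{-2}$ to the uniform law on $[-L',L']^{K\times M}$, for each positive integer $L'$. For large $l$ we have $2K\log l+c<3K\log l$. By the Borel--Cantelli lemma, almost every $\bA$ lies in $\mathcal{G}(4^l,3K\log l)$ for all large $l$. Only countably many code sequences are used, so the union of their exceptional sets in Lemma \ref{lem:code} is null. Since $\bG\mapsto\bA$ is linear and invertible, the codes are secure at almost every $\bG$ for all large $P$. \hfill$\square$

\section{Conclusion}\label{sec:concl}
We determined the secure d.o.f. of the Gaussian diamond-wiretap channel with fixed gains, arbitrary link capacities, and an eavesdropper with fewer antennas than there are relays, when secrecy is required for almost every eavesdropper's channel. Under (A1) and (A2), we also found the secrecy capacity at small outage probability to within a gap independent of the power and the link capacities. The converse uses no time variation of the channel. It needs only one eavesdropper and its $K$ reflections.

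The converse leaves open the case in which the eavesdropper's fixed channel is known to lie in a set too narrow to contain a matrix together with its reflections. We have also not treated a multi-antenna destination or relays that can confer.

\end{document}
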